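# A Short Proof of Logarithmic Regret for Online Downlink Transmission Coordination in mmWave Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kim, Kim, Yu, Kim, and Lim proposed a bandit policy that learns the interference between millimeter-wave beams while deciding which base stations transmit. Their main result is a logarithmic bound on its expected regret. We give a short proof of this bound in their setting: measurements lie in [0, 1] and have fixed conditional means, an initial phase measures every beam pair, and each later decision is optimized exactly. The key step bounds the regret of a round by the number of misestimated interference coefficients. Two applications of Hoeffding's inequality then finish the proof. The argument also replaces the largest one-round regret by 2 in the coefficient of the logarithm. Separately, we show that the approximation factor claimed for their greedy algorithm fails for general interference matrices.**

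***Index Terms*—Downlink coordination, affectance, online learning, combinatorial bandits, regret analysis.**

## I. Introduction

Directional transmission lets many base stations (BSs) share one millimeter-wave (mmWave) channel. In a dense network the beams still collide, and the damage depends on fading and user positions that are not known in advance. A coordinator must therefore learn the interference from the transmissions that it permits.

Kim *et al.* [1] treat this task as a multi-armed bandit problem. For $N\ge2$ BSs with $M$ beams each, put

$$K=N(N-1)M^2,\qquad L=N(N-1)+1 .$$

Their policy estimates $K$ interference coefficients, which we call *entries*. Their main result [1, eqs. (12)–(13)] bounds the regret after $T$ rounds by

$$\mathbb E[\mathcal R(T)]\le \Delta_{\max}K\left(\frac{L\ln T}{\zeta^2}+1+\frac{\pi^2}{3}N\right). \tag{1}$$

Here $\Delta_{\max}$ is the largest one-round regret, and $\zeta\in(0,1]$ is a margin that depends on the network. To reach (1), they assign every non-optimal round to a counter $C_e$ of some entry $e$, and derive

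$$\mathbb E[C_e(T)]\le \frac{L\ln T}{\zeta^2}+1+\frac{\pi^2}{3}N. \tag{2}$$

In this paper, we bound the regret directly, by charging each lost transmission to a misestimated entry at the same receiver. We keep the policy of [1], including its initial phase and exact maximization, and its assumption of bounded measurements with fixed conditional means. Our contributions are the following.

- We prove a deterministic inequality that reduces the regret analysis to single entries.
- We deduce (1) with the leading term $\Delta_{\max}KL\ln T/\zeta^2$ improved to $2KL\ln T/\zeta^2$. One always has $2\le\Delta_{\max}\le N$.
- We recover (2) as a by-product. It holds with the same $\zeta$ if ties between mirror-image entries, which [1] leaves unspecified, are shared evenly. Under any tie rule it holds with the constant $\zeta/\sqrt2$.

Section II reviews earlier analyses, and Section III describes the model. Section IV states and proves the result, with the tail estimate placed in Appendix B. Section V compares it with [1], and Section VI concludes.

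## II. Related Work

Table I groups the relevant analyses by how they account for regret.

**TABLE I. Summary of regret analyses.**

| References | Reward | Main device |
|---|---|---|
| [3] | Linear | Counters, joint sum over sample sizes |
| [1] | Sum of threshold indicators | Counters, joint sum over sample sizes |
| [4]–[6] | Linear or smooth | Joint confidence event, reward gaps |
| [7] | Single arm | Comparison of indices with a fixed level |
| [8] | Linear on a matroid | Exchange bijection between items |
| This paper | Sum of threshold indicators | One misestimated entry per lost transmission |

### A. Counter-based Approaches

Gai *et al.* [3] extended the UCB1 analysis of Auer *et al.* [2] to combinatorial actions. They charge each non-optimal round to its least observed variable and sum over the possible sample sizes of all variables involved. The proof in [1] follows this plan, and it is the only earlier proof of (1) that we know.

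### B. Confidence Event-based Approaches

Chen *et al.* [4], Kveton *et al.* [5], and Wang and Chen [6] work on the event that all estimates are accurate at once. They then relate the reward gap of an action to the sample sizes of its variables. Their theorems require a linear or suitably continuous reward, so they do not cover the discontinuous reward in [1]. Their method can be adapted to it, and we compare with that route in Section V-B.

### C. Decomposition-based Approaches

For ordinary bandits, Garivier and Cappé [7, Sec. 6] compare each index with a fixed level. They sum one type of error over time and the other over sample sizes; see also [9, Ch. 8]. Appendix B uses this standard calculation. Kveton *et al.* [8] split the regret of a matroid basis into contributions of single items, which is the closest precedent for our reduction. Adding and subtracting the optimistic reward, as we do below, is also standard. Our contribution is the charging step in Proposition 1, which brings the threshold reward within reach of the single-arm calculation.

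## III. Motivation and System Model

### A. Motivation

The reward in [1] is a sum of indicators, one for each receiver. An indicator can be predicted wrongly only if one of that receiver's own entries is estimated wrongly, and no two receivers share an entry. It should therefore be enough to count wrong entries.

### B. System Model

An entry is a tuple $e=(i,j,k,l)$ with $i\ne j$. Its unknown value $a_e\in[0,1]$ is the mean *affectance*, or normalized interference, that beam $l$ of BS $j$ causes at the user served by beam $k$ of BS $i$. The *mirror* of $e$ is $\bar e=(j,i,l,k)$.

In round $t$, the beams $m_1(t),\dots,m_N(t)$ are given, and they may depend on the past. The coordinator chooses a set $S$ of BSs to transmit. This set *uses* the entries $(i,j,m_i(t),m_j(t))$ with distinct $i,j\in S$, and each used entry is measured once. In particular, $e$ and $\bar e$ are always measured together.

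The successive measurements $X_{e,1},X_{e,2},\dots$ of entry $e$ satisfy

$$X_{e,s}\in[0,1],\qquad \mathbb E[X_{e,s}\mid X_{e,1},\dots,X_{e,s-1}]=a_e . \tag{3}$$

This is the hypothesis under which [1] applies its concentration bound. Different entries may be dependent. We write $\bar X_{e,s}$ for the average of the first $s$ measurements.

## IV. Analysis of the Bandit-based Coordination Scheme

### A. Transmission coordination problem

For a vector $x$ indexed by entries, let $x_{ij}$ abbreviate $x_{(i,j,m_i(t),m_j(t))}$ when the round $t$ is understood. The number of successful transmissions under $x$ is

$$g_t(S,x)=\sum_{i\in S}\mathbb I\Big[\sum_{j\in S\setminus\{i\}}x_{ij}\le1\Big]. \tag{4}$$

A set is *optimal* if it maximizes $g_t(\cdot,a)$. Let $S_t^*$ be such a set.

Let $\Delta_{\max}$ be the largest difference $g_t(S_t^*,a)-g_t(S,a)$ over all sets $S$ and all beam configurations that can occur. Any two BSs earn reward 2 and the empty set earns 0, so $2\le\Delta_{\max}\le N$.

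### B. Greedy algorithm

A greedy method for maximizing (4) is also proposed in [1], with a claimed approximation factor of $1-e^{-1}$. Appendix A gives a counterexample to that claim. The regret bound is unaffected, because it concerns exact maximization both in [1] and here.

### C. Policy

Let $c_e(t)$ be the number of measurements of $e$ before round $t$. Algorithm 1 of [1] has two phases.

1. *Initial phase.* While some entry is unmeasured, play a set $S_t$ that uses an unmeasured entry. As in [1], the beams are assumed to permit this.
2. *Main phase.* Play any maximizer $S_t$ of $g_t(\cdot,u(t))$, where

$$u_e(t)=\bar X_{e,c_e(t)}-\sqrt{\frac{L\ln t}{c_e(t)}} . \tag{5}$$

The initial phase lasts at most $K/2$ rounds, since each round measures a new entry and its mirror. It lasts at least $M^2$ rounds, since each round measures at most one of the $M^2$ entries $(1,2,k,l)$.

Because $u_e(t)\le1$, the maximum in the main phase is at least 2. Hence $|S_t|\ge2$ in every round.

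### D. Regret analysis

The regret is $\mathcal R(T)=\sum_{t\le T}r_t$, where $r_t=g_t(S_t^*,a)-g_t(S_t,a)$. In every round with $r_t>0$, one of the least measured entries used by $S_t$ has its counter $C_e$ increased by one. The counters start at zero.

We call $\zeta\in(0,1]$ a *margin* if, for every beam configuration that can occur, every non-optimal set $S$, and every $i\in S$,

$$\sum_{j\in S\setminus\{i\}}a_{ij}>1\quad\Longrightarrow\quad\sum_{j\in S\setminus\{i\}}(a_{ij}-\zeta)>1 . \tag{6}$$

These are finitely many strict inequalities, so a margin always exists. Fix any margin $\zeta$.

*Remark 1:* The constant $\zeta_{\min}$ of [1] needs interpretation. Its defining equation [1, eq. (31)] sets a difference of two indicators equal to a number in $(0,1/2]$, and it is later evaluated at empirical means. The property actually used is [1, eq. (32)], which says that lowering the weights by $\zeta_{\min}$ changes no indicator. At the true means, this is exactly (6).

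**Proposition 1:** In every round of the main phase,

$$r_t\le\#\{e: u_e(t)>a_e\}+\#\{e\text{ used by }S_t: u_e(t)<a_e-\zeta\}. \tag{7}$$

*Proof:* We may assume that $S_t$ is not optimal. Write $u=u(t)$. Since $g_t(S_t^*,u)\le g_t(S_t,u)$,

$$r_t\le\big[g_t(S_t^*,a)-g_t(S_t^*,u)\big]+\big[g_t(S_t,u)-g_t(S_t,a)\big].$$

The first bracket is at most the number of $i\in S_t^*$ that succeed under $a$ and fail under $u$. Each of them has some $j$ with $u_{ij}>a_{ij}$.

The second bracket is at most the number of $i\in S_t$ that succeed under $u$ and fail under $a$. For each of them, (6) gives $\sum_j u_{ij}\le1<\sum_j(a_{ij}-\zeta)$, with sums over $S_t\setminus\{i\}$. So some $j\in S_t\setminus\{i\}$ has $u_{ij}<a_{ij}-\zeta$.

In both cases, different receivers $i$ give different entries. ∎

**Theorem 1:** Assume (3), and let $\zeta$ be a margin. For every $T\ge1$ and every entry $e$, the policy of Section IV-C satisfies

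$$\mathbb E[\mathcal R(T)]\le\frac{2KL\ln T}{\zeta^2}+\frac{K\Delta_{\max}}2+5, \tag{8}$$

$$\mathbb E[C_e(T)+C_{\bar e}(T)]\le\frac{2L\ln T}{\zeta^2}+6 . \tag{9}$$

*Proof:* If $N=2$, both BSs always transmit and there is no regret. Let $N\ge3$, so that $L\ge7$, and put $\ell=2L\ln T/\zeta^2$. Among the pairs $(e,t)$ with $t\le T$ in the main phase, let

- $V$ count those with $u_e(t)>a_e$;
- $W$ count those with $e$ used by $S_t$, $c_e(t)>\ell$, and $u_e(t)<a_e-\zeta$.

Appendix B shows that

$$\mathbb E[V+W]\le5 . \tag{10}$$

Every use of $e$ increases $c_e$, so $e$ is used at most $\ell$ times while $1\le c_e(t)\le\ell$. Summing (7) and adding the initial phase gives

$$\mathcal R(T)\le K\ell+V+W+K\Delta_{\max}/2 ,$$

and (8) follows.

For (9), consider the rounds counted by $C_e$ or $C_{\bar e}$. All of them use $e$, so at most $\ell+1$ have $c_e(t)\le\ell$. In any other such round, every used entry has more than $\ell$ measurements, so the round lies in the main phase. As $r_t\ge1$, it contributes to $V+W$ by (7). Hence $C_e(T)+C_{\bar e}(T)\le\ell+1+V+W$. ∎

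## V. Performance Evaluation

### A. Comparison of the bounds

Since $\Delta_{\max}\ge2$, the bound (8) implies (1) with the same $\zeta$. Its coefficient of $\ln T$ is smaller by the factor $\Delta_{\max}/2$. No tie rule enters this conclusion.

For the counters, $e$ and $\bar e$ are always tied in their number of measurements. If the increment goes to the smaller of their two counters, then $|C_e-C_{\bar e}|\le1$, and (9) gives

$$\mathbb E[C_e(T)]\le \frac{L\ln T}{\zeta^2}+\frac72 .$$

This implies (2) with the same $\zeta$. Under an arbitrary tie rule, (9) implies (2) with the margin $\zeta/\sqrt2$, because $6<1+\pi^2N/3$.

### B. Comparison of the proofs

The derivation in [1] introduces counters and relaxes each decision to a minimum and a maximum over sample sizes. It then takes a $2N(N-1)$-fold sum, splits into three cases, and excludes one case through the smallest reward gap.

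A direct adaptation of [4] is shorter. It defines the event that all confidence intervals hold and shows that a round is then optimal once every used entry has $4L\ln T/\zeta^2$ measurements. It assigns the remaining rounds to undersampled entries and multiplies their number by $\Delta_{\max}$. This does not give the constant in (1).

The proof of (8) needs no counters, joint confidence event, or smallest reward gap. Inequality (7) holds on every sample path, and each probability that we estimate concerns one average of one entry. Counters appear only because we also wish to recover (2).

## VI. Conclusion and Future Work

For the policy of [1] with exact maximization, the regret of each main-phase round is at most the number of misestimated entries. Under (3), this observation and a single-arm calculation give the logarithmic regret bound, with an improved leading term. Exact maximization may be expensive in large networks. It would be useful to identify geometric conditions under which an efficient rule has a comparable guarantee.

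## Appendix A. A Counterexample to the Greedy Approximation Factor

Call $\sum_{j\in S\setminus\{i\}}a_{ij}$ the *load* of $i\in S$. The greedy algorithm of [1] starts from the feasible triple with the smallest maximum load. It repeatedly adds the BS that keeps the maximum load smallest, and it stops when that load exceeds 1.

Take $M=1$, a group $A$ of three BSs, and a group $B$ of $n\ge5$ BSs. Let the affectance be $0$ within $A$, $1/n$ within $B$, and $1$ in both directions between the groups.

The algorithm starts from $A$, the only triple with maximum load 0. Any added BS would have load 3, so it stops with reward 3. In the set $B$, every load is $(n-1)/n$, so the reward is $n$. The approximation ratio is therefore at most $3/n\le0.6<1-e^{-1}$, and it tends to zero as $n$ grows.

## Appendix B. Upper Bound of $\mathbb E[V+W]$

We use Hoeffding's inequality in its martingale form [10]. Under (3), for every fixed $s\ge1$ and $x\ge0$,

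$$P\{\bar X_{e,s}-a_e\ge x\}\le e^{-2sx^2},\qquad P\{\bar X_{e,s}-a_e\le -x\}\le e^{-2sx^2}. \tag{11}$$

Main-phase rounds have $t>M^2$. We may thus assume $T>M^2$, since otherwise $V=W=0$. For every integer $t>M^2$, we have $t\ge2$ and $K\le(L-1)t$.

If $(e,t)$ is counted by $V$, then $\bar X_{e,s}-a_e>\sqrt{L\ln t/s}$ for some $s<t$. For each $s$, this has probability at most $t^{-2L}$. Hence

$$\mathbb E[V]\le K\sum_{t>M^2}t^{1-2L}\le(L-1)\sum_{t\ge2}t^{2-2L}\le(L-1)\,2^{4-2L},$$

where the last step uses $\sum_{t\ge2}t^{-2}<1$.

If $(e,t)$ is counted by $W$, put $s=c_e(t)<T$. From $s>\ell$ we get $\zeta>\sqrt{2L\ln T/s}$, and so

$$\bar X_{e,s}-a_e<\sqrt{\frac{L\ln T}{s}}-\zeta<-(\sqrt2-1)\sqrt{\frac{L\ln T}{s}} .$$

For fixed $(e,s)$, this has probability at most $T^{-L/3}$, because $2(\sqrt2-1)^2>1/3$. Each $(e,s)$ arises in at most one round, because using $e$ increases $c_e$. Hence

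$$\mathbb E[W]\le KT^{1-L/3}\le(L-1)T^{2-L/3}\le(L-1)\,2^{2-L/3}.$$

Both final bounds decrease in $L$ for $L\ge7$. At $L=7$, their sum is $6\cdot2^{-10}+6\cdot2^{-1/3}<5$. This proves (10). ∎
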